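# The Exact Value of Prior Information in Regularization Assisted Support Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized hard thresholding pursuit (RHTP) lets prior information enter support identification through a decomposable regularizer. For Gaussian measurements, we determine which regularizer to use and exactly how much can be gained. Suppose coordinate $j$ is active with a small probability $p_j$. We give a regularized pursuit that, for signals of equal magnitudes, succeeds in logarithmically many iterations from $(1+o(1))M$ measurements, where $M=2\sup_t t\sum_{j:\ln(1/p_j)\ge t}p_j$. The best weighted $\ell_1$ minimization needs twice as many measurements for a Zipf prior, and unboundedly many times more for other priors. Below $M$, even with inverse polynomial noise, every method that accesses the matrix through a limited number of products and columns fails, whatever computation it performs between accesses. The converse allows nearly as many products as there are nonzero entries. It also shows that, at linear sparsity, improving on Bayes-optimal message passing takes $\Omega(n/\ln n)$ matrix–vector products.

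**Index Terms.** Compressed sensing, hard thresholding pursuit, regularization, prior information, phase transition.

## I. Introduction

The task in compressed sensing is to find a $K$-sparse vector $x^\star\in\mathbb R^n$ from $m\ll n$ linear measurements $y\approx\Phi x^\star$. For Gaussian $\Phi$ and $K\ll n$, $\ell_1$ minimization does so from about $2K\ln(n/K)$ measurements [4]. Greedy methods are cheaper. Among them, hard thresholding pursuit (HTP) [2], [3] alternates between identifying a support from a gradient step and fitting least squares on that support.

Mukhopadhyay and Chakraborty [1] proposed RHTP, which adds a coordinate-dependent regularizer to the identification stage and leaves the estimation stage alone. The regularizer is meant to carry prior information, so that better supports are found sooner. Their analysis assumes restricted isometry and does not relate the regularizer to a prior. This leaves two questions. Which regularizer should a given prior produce? How many measurements and iterations can any such modification save?

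The standard benchmark for a nonuniform prior is weighted $\ell_1$ minimization [5]–[7]. If coordinate $j$ is active with small probability $p_j$, its threshold with the best weights is $2H$, where $H=\sum_jp_j\ln(1/p_j)$ is essentially the entropy of the support. Weighted greedy methods appear in [8], [9], without sharp thresholds. Approximate message passing (AMP) is described by state evolution at linear sparsity [10], including with nonuniform priors [11], and at sublinear sparsity with a uniform support [12].

Less is known about converses. AMP is optimal among first order methods with Lipschitz updates and a number of iterations that stays fixed as $n\to\infty$ [13], [14]. Those results cover neither least squares steps nor sublinear sparsity. For $K=n^\alpha$, the overlap gap property gives evidence of hardness up to a constant factor [15]. The low-degree bound of [16] reaches the constant $2$ as $\alpha\to0$.

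In this paper we answer both questions. We regularize the identification stage by an $\ell_0$ penalty with weights close to $2\ln(1/p_j)$, scaled by the residual energy.

- The error of the resulting pursuit is bounded by an explicit scalar recursion (Theorem IV.1).
- The error of every iterative scheme is bounded below, iteration by iteration, by essentially the same recursion (Theorem IV.2). This uses no complexity assumption and no regularity of the updates.
- Together these give a sharp measurement threshold $M\le2H$ (Theorem IV.3). For equal magnitudes, $M/2$ is the weak $\ell_1$ norm of the numbers $\ln(1/p_j)$ over the support, whereas $H$ is their $\ell_1$ norm.

Several ingredients come from earlier work. Thresholds proportional to the residual are used in [17], penalties calibrated by a weighted union bound in [18], and decreasing hard thresholds in [19]. Sparse superposition codes also decode easy coordinates first to reduce interference for the rest [20]. The formula for $M$ is what a formal sparse limit of state evolution predicts. The converse uses the Gaussian conditioning of [10], in a query model like that of [21] for principal components. Its main new step is to simulate all access to $\Phi$ from one scalar Gaussian channel and a short list of advice.

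## II. Preliminaries

We use the following notation.

1. The entries of $\Phi=[\phi_1\cdots\phi_n]$ and of an extra column $\phi_0$ are i.i.d. $\mathcal N(0,1/m)$, independent of $x^\star$. The measurements are $y=\Phi x^\star+\sigma\phi_0$, so the expected noise energy is $\sigma^2$. We put $\tilde\Phi=[\phi_0\ \Phi]$.
2. $\Lambda$ is the support of $x^\star$, and $\tilde\Lambda=\Lambda\cup\{0\}$.
3. $\|\cdot\|$ is the Euclidean norm and the superscript $t$ denotes transposition. $P_V$ and $P_V^\perp$ project onto a subspace $V$ and its orthogonal complement. The $e_j$ are the coordinate vectors.
4. For a prior $p\in(0,1]^n$, we put $\ell_j=\ln(1/p_j)$, $\ell(F)=\sum_{j\in F}\ell_j$, $K_0=\sum_jp_j$ and $H=\sum_jp_j\ell_j$.
5. For $x\in\mathbb R^n$ and $\tau>0$,
$$W_x(\tau)=\sum_jx_j^2\,\mathbf 1\{x_j^2\le2\ell_j\tau\},\qquad M(x)=\sup_{\tau>0}\frac{W_x(\tau)}{\tau}.$$
Thus $W_x(\tau)$ is the energy that remains hidden in noise of variance $\tau$.
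6. A random $x^\star$ *follows the prior* if its entries are independent, lie in $[-1,1]$, and satisfy $\Pr(x_j^\star\ne0)=p_j$. Then $W=\mathbb EW_{x^\star}$ and $M=\sup_\tau W(\tau)/\tau$. Bounding each term gives $M\le2H$.
7. For such an $x^\star$, $\lambda\in(0,1]$ and an independent $g\sim\mathcal N(0,1)$,
$$\mathcal E_\lambda(\tau)=\sum_j\mathbb E\min\big\{\operatorname{Var}(x_j^\star\mid x_j^\star+\sqrt\tau g),\ \lambda\big\}.$$
In particular, $\mathcal E_1$ is the minimum mean squared error.
8. A *$b$-bit vector* has entries in $2^{-b}\mathbb Z\cap[-1,1]$. Throughout, $n\ge2$, $0<\epsilon\le1/4$, and $C$ denotes a sufficiently large absolute constant.

The converse applies to the following class of methods.

**Definition II.1 (Iterative scheme).** A $(T,N)$-scheme knows $y$, $\sigma$ and the law of $x^\star$. It accesses $\Phi$ by three kinds of request, all answered exactly:

- a *correlation* $\Phi^tr$, for any $r\in\mathbb R^m$;
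- a *product* $\Phi v$, for any $b$-bit vector $v$;
- a *column* $\phi_j$, for $1\le j\le n$.

It makes at most $T$ requests of the first two kinds and at most $N$ of the third. An *iteration* consists of one or more correlations, then any number of products and columns, and finally an estimate $\hat x^k$. Requests and estimates are arbitrary measurable functions of the past and of private randomness.

For example, $T$ iterations of HTP, or of RHTP with any regularizer, form a $(T,KT)$-scheme. The regularizer may be nonconvex, nondecomposable or dependent on the history. Finite precision AMP and proximal gradient methods are schemes with $N=0$.

The analysis needs four lemmas, all proved in the Appendix.

**Lemma II.1.** Fix $\Lambda$ and an integer $K\ge\max\{|\Lambda|,K_0\}$. For $F\subseteq\{1,\dots,n\}\setminus\Lambda$, put
$$d_F=\big(\sqrt{2\ell(F)}+\sqrt{|F|}+4\sqrt K\big)/\sqrt m .$$
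With probability at least $1-3e^{-K}$, the following hold for all such $F$:

(i) $\big|\|\tilde\Phi u\|-\|u\|\big|\le d_F\|u\|$ for every $u$ supported on $\tilde\Lambda\cup F$;

(ii) $\|\Phi_F^tw\|\le d_F\|w\|$ for every $w$ in the column span of $\tilde\Phi_{\tilde\Lambda}$.

**Lemma II.2.** Let $\Xi$ be a sum of finitely many random vectors in $\mathbb R^m$. Suppose that, given the past, the $i$th is centered Gaussian with covariance at most $c_iI/m$, where $c_i$ is determined by the past and $\sum_ic_i\le1/s$ for a constant $s$. Then
$$\Pr\big(\|\Xi\|^2>(1+\epsilon)/s\big)\le e^{-\epsilon^2m/8}.$$

**Lemma II.3.** Let $x^\star$ follow the prior. A randomized observer takes a bounded number of adaptive steps. In each, it either looks up an entry of $x^\star$, or chooses $\alpha\in\mathbb R$ and sees $\alpha x^\star+g$ with a fresh $g\sim\mathcal N(0,I/m)$. Suppose that $m\sum\alpha^2\le1/\tau$ always. The observer then names a subspace $V$ of dimension at most $D$ that contains $e_j$ for each entry $j$ looked up. For $u\ge1$, with probability at least $1-5e^{-u^2/16}$,
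$$\|P_V^\perp x^\star\|^2\ge(1-2\epsilon)\mathcal E_\lambda(\tau)-\lambda D-82u^2/\epsilon .$$

**Lemma II.4.** Let $x^\star$ follow the prior, $L\ge4\epsilon^{-2}\ln(2/\epsilon)$ and $\lambda=2e^{-\epsilon L}$. Then
$$\mathcal E_\lambda(\tau)\ge(1-2\epsilon)\sum_{j:\ell_j\ge L}\mathbb E\Big[(x_j^\star)^2\,\mathbf 1\{(x_j^\star)^2\le2(1-2\epsilon)\ell_j\tau\}\Big].$$

## III. Proposed Algorithm

Table I describes the algorithm.

**Table I. Prior-regularized HTP (P-RHTP)**

> **Input:** $y$, $\Phi$, sparsity level $K$, prior $p$, tolerance $\epsilon$.
>
> **Initialize:** $\gamma_j=(1+\epsilon)^3(2\ell_j+1/\epsilon)$, $x^0=0$, $\Lambda^0=\emptyset$.
>
> **For** $k=0,1,\dots$
> 1. Set $r^k=y-\Phi x^k$ and $z^k=x^k+\Phi^tr^k$.
> 2. Give index $j$ the score $(z_j^k)^2-\gamma_j\|r^k\|^2/m$. Let $\Lambda^{k+1}$ be the indices of positive score, keeping only the $K$ highest if there are more.
> 3. Let $x^{k+1}$ minimize $\|y-\Phi u\|$ over $\operatorname{supp}(u)\subseteq\Lambda^{k+1}$.

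Step 2 returns the support of a minimizer of
$$\|u-z^k\|^2+\frac{\|r^k\|^2}{m}\sum_j\gamma_j\mathbf 1\{u_j\ne0\}\quad\text{subject to}\quad\|u\|_0\le K .$$
Setting every $\gamma_j$ to zero gives HTP with unit step size. The algorithm needs neither the amplitudes nor the noise level.

This regularizer lies outside the smooth class of [1]. Regularizers in that class have zero derivative at the origin, so they do not change the score of any index outside the current support. Here the prior also governs which indices enter.

## IV. Theoretical Results

### A. Convergence analysis

**Theorem IV.1.** Fix $\Lambda$, let $K\ge\max\{|\Lambda|,K_0\}$, and let $m\ge CK/\epsilon^5$. With probability at least $1-3e^{-K}$, the following holds simultaneously for all $x^\star$ with support $\Lambda$ and all $\sigma\ge0$. The quantities $s_k=\sigma^2+\|x^k-x^\star\|^2$ satisfy, for every $k\ge0$,
$$s_{k+1}\le(1+\epsilon)\Big[\sigma^2+W_{x^\star}\big((1+\epsilon)^7s_k/m\big)\Big]+\epsilon s_k .\tag{1}$$
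If also $m\ge(1+\epsilon)^8M(x^\star)/(1-2\epsilon)$, then
$$\|x^k-x^\star\|^2\le(1-\epsilon)^k\|x^\star\|^2+2\sigma^2/\epsilon .\tag{2}$$
In that case, if $\sigma=0$, then $x^k=x^\star$ whenever $k>\epsilon^{-1}\ln\big(\|x^\star\|^2/\min_{j\in\Lambda}(x_j^\star)^2\big)$.

*Proof.* We work on the event of Lemma II.1. Put $\kappa=\sqrt{K/m}$ and $d=32\kappa/\epsilon$. The bound on $m$ ensures that
$$d\le\epsilon/50,\qquad 202d^2\le\epsilon^3 .$$
We prove (1) together with the invariant $d_{\Lambda^k\setminus\Lambda}\le d$. The invariant holds for $k=0$ because $d_\emptyset=4\kappa$.

Assume it holds at $k$. Write $F=\Lambda^k\setminus\Lambda$, $F'=\Lambda^{k+1}\setminus\Lambda$, $h=(\sigma,x^\star-x^k)$ and $G=\tilde\Phi^t\tilde\Phi-I$. Then
$$\|h\|^2=s_k,\qquad r^k=\tilde\Phi h,\qquad z_j^k=x_j^\star+(Gh)_j .$$
If $h=0$, the next iterate is again $x^\star$ with support $\Lambda$, so assume $h\ne0$. By (i), $\|r^k\|$ lies between $(1-d)\|h\|$ and $(1+d)\|h\|$, and the principal submatrix of $G$ on $\tilde\Lambda\cup F$ has norm at most $3d$. The normal equations give $h_{\Lambda^k}=-(Gh)_{\Lambda^k}$. Hence
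$$\|h_{\Lambda^k}\|\le3d\|h\|,\qquad\|(z^k-x^\star)_\Lambda\|\le3d\|h\|.\tag{3}$$

*False indices.* We have $z^k_{F'}=\Phi_{F'}^t\tilde\Phi h_{\tilde\Lambda}+(Gh_F)_{F'}$. The block of $G$ with rows $F'$ and columns $F$ has norm at most $4(d+d_{F'})$. Indeed, if $d+d_{F'}\le1$, this follows from (i) and $d_{F\cup F'}\le d+d_{F'}$. Otherwise it follows from the bound $(1+d)(1+d_{F'})+1$. Using (ii) and (3),
$$\|z^k_{F'}\|\le\big[(1+13d)d_{F'}+12d^2\big]\|h\|.\tag{4}$$
On the other hand,
$$\big(\sqrt{2\ell(F')}+\sqrt{|F'|}\big)^2\le(1+\epsilon)\big(2\ell(F')+|F'|/\epsilon\big)=(1+\epsilon)^{-2}\sum_{j\in F'}\gamma_j .$$
Every index of $F'$ has positive score, so
$$\|z^k_{F'}\|\ge(1+\epsilon)(1-d)(d_{F'}-4\kappa)\|h\|.$$
Comparing with (4) gives $(\epsilon-15d)d_{F'}\le8\kappa+12d^2\le\epsilon d/2$. Thus $d_{F'}\le d$, which is the invariant at $k+1$. Now (4) yields $\|z^k_{F'}\|\le2d\|h\|$.

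*Missed indices.* Let $U=\Lambda\setminus\Lambda^{k+1}$ and $\theta_j=\sqrt{\gamma_j/m}\,\|r^k\|$. If some index of $U$ has positive score, then $|\Lambda^{k+1}|=K$. In that case $|F'|\ge|U|$, and no score in $U$ exceeds any score in $F'$. So in all cases
$$\sum_{j\in U}(|z_j^k|-\theta_j)_+^2\le\sum_{j\in U}\big((z_j^k)^2-\theta_j^2\big)_+\le\|z^k_{F'}\|^2\le4d^2s_k .$$
With (3), this gives $\sum_{j\in U}(|x_j^\star|-\theta_j)_+^2\le25d^2s_k$. The indices of $U$ with $|x_j^\star|>(1+\epsilon)\theta_j$ therefore carry energy at most $100d^2s_k/\epsilon^2$. Every other index of $U$ satisfies
$$(x_j^\star)^2\le(1+\epsilon)^6(2\ell_j+1/\epsilon)s_k/m .$$
Those with $2\ell_j\ge\epsilon^{-2}$ are counted in $W_{x^\star}((1+\epsilon)^7s_k/m)$. The rest carry energy at most $128\kappa^2s_k/\epsilon^2\le d^2s_k$. Hence
$$\|x_U^\star\|^2\le W_{x^\star}\big((1+\epsilon)^7s_k/m\big)+\epsilon s_k/2 .$$

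*Estimation.* The first inequality of (3), now available at $k+1$, gives $(1-9d^2)s_{k+1}\le\sigma^2+\|x_U^\star\|^2$. This proves (1).

Under the additional bound on $m$, (1) implies $s_{k+1}\le(1-\epsilon)s_k+(1+\epsilon)\sigma^2$, and (2) follows. For $\sigma=0$ and the stated $k$, the error is smaller than every nonzero magnitude, so $\Lambda\subseteq\Lambda^k$. Then $h=h_{\Lambda^k}$, and (3) forces $h=0$. ∎

The theorem does not require the prior to be correct. If $p_j$ is replaced by $(p_j+K/n)/2$, each $\ell_j$ grows by at most $\ln2$, and $M(x)\le2K\ln(2n/K)$ for every $K$-sparse $x$. With this precaution, even a misleading prior leaves the requirement at the $\ell_1$ level, to first order.

### B. Analysis of the number of iterations required by any scheme

**Theorem IV.2.** Let $x^\star$ be a $b$-bit vector that follows the prior. Let $\sigma>0$, $T\ge1$, $\lambda\in(0,1]$ and
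$$\Delta=C\epsilon^{-1}T\big(b+\ln(n+n/\sigma)\big).$$
Let $\underline s_0,\underline s_1,\dots$ be positive numbers such that $\underline s_0\le\sigma^2+(1-\epsilon)\mathbb E\|x^\star\|^2-\Delta$ and
$$\underline s_k\le\sigma^2+\Big[(1-2\epsilon)\,\mathcal E_\lambda\Big(\frac{\underline s_{k-1}}{(1+\epsilon)m}\Big)-\lambda N-\Delta\Big]_+ .\tag{5}$$
Then for every $(T,N)$-scheme, with probability at least $1-Te^{-\epsilon^2m/8}-1/n$,
$$\sigma^2+\|\hat x^k-x^\star\|^2\ge\underline s_k\quad\text{at every iteration }k .$$

*Proof.* We may fix the private randomness of the scheme.

*Step 1: the law of the answers.* At any moment, let $V\subseteq\mathbb R^n$ be spanned by the vectors submitted for products and by the $e_j$ of the requested columns. Let $R\subseteq\mathbb R^m$ be spanned by the vectors submitted for correlations. The scheme knows $\Phi P_V$ and $P_R\Phi$.

Requests inside these subspaces can be answered from the past, and we ignore them. Any other request is equivalent to one for a unit vector $v\perp V$ or $r\perp R$. The new part of its answer is $P_R^\perp\Phi v$ or $P_V^\perp\Phi^tr$. Define
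$$h=P_V^\perp x^\star,\qquad s=\sigma^2+\|h\|^2,\qquad\xi=P_R^\perp(y-\Phi P_Vx^\star)/s .$$

Condition on $x^\star$. The history then consists of adaptively chosen linear measurements of the Gaussian matrix $\tilde\Phi$, and it also determines $P_R\phi_0$. The remaining block $B=P_R^\perp[\phi_0\ \ \Phi P_V^\perp]$ has its original Gaussian law, conditioned only on $B\tilde h=s\xi$, where $\tilde h=(\sigma,h)$. Therefore $B$ is distributed as
$$\xi\tilde h^t+B'(I-\tilde h\tilde h^t/s),$$
where $B'$ is an unconditioned copy.

For a product or a column, put $\theta=\langle v,x^\star\rangle$. Then
$$P_R^\perp\Phi v=\theta\xi+\sqrt{1-\theta^2/s}\;g,\qquad g\sim\mathcal N(0,P_R^\perp/m).\tag{6}$$
For a correlation, put $\alpha=\langle r,\xi\rangle$. Then
$$P_V^\perp\Phi^tr\sim\mathcal N\big(\alpha h,\ (P_V^\perp-hh^t/s)/m\big).\tag{7}$$

*Step 2: the total strength of the correlations.* Let $\Xi=\xi+\sum_i\alpha_ir_i$, with the sum over all correlations so far. The $r_i$ are orthonormal and $\xi\perp R$, so $\sum_i\alpha_i^2\le\|\Xi\|^2$.

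A correlation replaces $\xi$ by $\xi-\alpha r$, and so leaves $\Xi$ unchanged. A product or a column replaces $s$ by $s'=s-\theta^2$. By (6), it replaces $\xi$ by
$$\frac{s\xi-\theta P_R^\perp\Phi v}{s'}=\xi-\frac{\theta}{\sqrt{ss'}}\,g .$$
This increment has covariance at most $(1/s'-1/s)I/m$. Given $x^\star$, the value $s'$ is known before $g$ is drawn. The initial value $\Xi=y/s$ is an increment of the same form, with covariance $I/(sm)$.

Apply Lemma II.2 to the increments up to the end of iteration $k-1$ after which $s$ is still at least $\underline s_{k-1}$. Their covariance bounds telescope. The correlations of iteration $k$ do not change $\Xi$. So, outside an event of probability $e^{-\epsilon^2m/8}$, if $s\ge\underline s_{k-1}$ at the end of iteration $k-1$, then the correlations of the first $k$ iterations satisfy
$$m\sum_i\alpha_i^2\le\frac1\tau,\qquad\text{where }\tau=\frac{\underline s_{k-1}}{(1+\epsilon)m}.\tag{8}$$

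*Step 3: simulation with advice.* The *advice* of a run lists $\|x^\star\|^2$ and the inner products of $x^\star$ with the $b$-bit vectors submitted for products, padded with zeros to length $T+1$. Its entries are multiples of $4^{-b}$ in $[-n,n]$. Hence there are at most $(3n4^b)^{T+1}$ possible lists. The advice, the history, and the entries $x_j^\star$ for the requested columns determine $P_Vx^\star$, and therefore $s,\theta,\xi,\alpha$.

Fix any list $\omega$. An observer as in Lemma II.3 can run the scheme for $k$ iterations without a matrix, as follows.

- It looks up $x_j^\star$ whenever column $j$ is requested, and computes $s,\theta,\xi,\alpha$ as if $\omega$ were the true advice.
- It draws $y\sim\mathcal N(0,sI/m)$, and answers products and columns by (6).
- For a correlation, it observes $\alpha x^\star+g$ and uses $P_V^\perp(\alpha x^\star+g)$ as the new part of the answer.
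- It gives up if a computed $s$ falls below $\sigma^2$, or if the next correlation would violate (8).

At the end it names $V_k^+=V+\operatorname{span}(\hat x^k)$, which has dimension at most $N+T+1$. If it gives up, it names the span of the coordinates it looked up.

Let $u^2=C'T(b+\ln(n+n/\sigma))$, with $C'$ a large absolute constant. Choose $C$ so that $\Delta\ge82u^2/\epsilon+T+1$. By Lemma II.3 and (5), the probability that the observer finishes with
$$\sigma^2+\|P_{V_k^+}^\perp x^\star\|^2<\underline s_k\tag{9}$$
is at most $5e^{-u^2/16}$.

Now fix $x^\star$, and consider the histories on which $\omega$ is the true advice and (8) holds. Along these, the real and simulated transition laws agree except at correlations. There the simulation uses $\mathcal N(\alpha h,P_V^\perp/m)$ in place of (7). The two Gaussians have the same mean. They differ only in their variance along $h$, which is $\sigma^2/(sm)$ in (7) and $1/m$ in the simulation. So the real density is at most $\sqrt s/\sigma\le\sqrt{1+n/\sigma^2}$ times the simulated one.

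Multiply these bounds, average over $x^\star$, and sum over $\omega$. In the real run, (8) and (9) hold together with probability at most
$$(3n4^b)^{T+1}\,(1+n/\sigma^2)^{T/2}\cdot5e^{-u^2/16}\le\frac1{2nT}.$$

*Step 4: induction.* For $k\ge1$, let $A_k$ be the event that (9) fails. Let $A_0$ be the event $\sigma^2+\|x^\star\|^2\ge\underline s_0$. Chernoff's bound gives $\Pr(A_0^c)\le e^{-u^2/2}\le1/(2n)$.

On $A_{k-1}$ we have $s\ge\underline s_{k-1}$ at the end of iteration $k-1$. Steps 2 and 3 therefore give
$$\Pr(A_{k-1}\setminus A_k)\le e^{-\epsilon^2m/8}+\frac1{2nT}.$$
There are at most $T$ iterations, and $\|\hat x^k-x^\star\|\ge\|P^\perp_{V_k^+}x^\star\|$. A union bound completes the proof. ∎

When all $p_j$ are small, Lemma II.4 with $L=\min_j\ell_j$ gives $\mathcal E_\lambda(\tau)\ge(1-2\epsilon)W((1-2\epsilon)\tau)$ for $\lambda=2(\max_jp_j)^\epsilon$. Thus (1) and (5) are both perturbations of the recursion
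$$s\mapsto\sigma^2+W(s/m).$$
Up to the displayed error terms, no identification rule makes more progress per iteration than the one in Table I.

Theorem IV.2 does not need sparsity, and it has the following consequence when $m$ is proportional to $n$.

**Corollary IV.1.** Let the entries of $x^\star$ be i.i.d. with a fixed law on $[-1,1]$, and write $\operatorname{mmse}(\tau)=\mathcal E_1(\tau)/n$. Suppose that $m/n\to\delta>0$, $\sigma^2/n\to\nu\ge0$, $\sigma\ge n^{-O(1)}$ and $b=O(\ln n)$. Let $D>0$ satisfy
$$\operatorname{mmse}\big((\nu+D)/\delta\big)>D .$$
Then there is $c>0$ such that every $(cn/\ln n,\ cn)$-scheme has squared error at least $Dn$ with probability tending to one.

*Proof.* Enlarge $b$ to a large multiple of $\ln n$, and round $x^\star$ to a $b$-bit vector $\bar x$. Given $x^\star$ and $\Phi$, this changes the law of $y$ in total variation by at most $\sqrt m\|\Phi(x^\star-\bar x)\|/\sigma$, whose mean tends to zero. By dominated convergence, the rounding changes $\operatorname{mmse}$ by $o(1)$, locally uniformly in $\tau>0$.

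By continuity, the hypothesis also holds for some $D'>D$. Apply Theorem IV.2 to $\bar x$ with $\lambda=1$, the constant sequence $\underline s_k=\sigma^2+D'n$, and sufficiently small $\epsilon$ and $c$. ∎

The largest fixed point of $D\mapsto\operatorname{mmse}((\nu+D)/\delta)$ is the limiting error of Bayes-optimal AMP [10]. Unless this curve is tangent to the diagonal there, the corollary applies to every slightly smaller $D>0$. Beating AMP then takes $\Omega(n/\ln n)$ products, while $n$ products reveal the whole matrix.

### C. Analysis of the number of measurements

**Theorem IV.3.** Let $n\to\infty$ along priors with
$$\min_j\ell_j\to\infty,\qquad\max_j\ell_j=O(\ln n),\qquad K_0\ge\ln^3n .$$
Let $x^\star$ be a $b$-bit vector that follows the prior, with $b=O(\ln n)$ and all nonzero magnitudes at least a constant $a>0$. Fix $\eta\in(0,1)$ and $A>0$. There are constants $\epsilon,c>0$ for which each of the following holds with probability tending to one.

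1. If $m\ge(1+\eta)M$, then P-RHTP with $K=\lceil2K_0\rceil$ recovers $x^\star$ exactly in $O(\ln K_0)$ iterations when $\sigma=0$. When $\sigma=n^{-A}$, it reaches squared error $O(\sigma^2)$ in $O(\ln n)$ iterations.
2. If $m\le(1-\eta)M$ and $\sigma=n^{-A}$, then any given $(T,N)$-scheme with
$$T\le cM/\ln^2n,\qquad N\le K_0\,e^{cM/K_0}$$
has squared error at least $cM/\ln n$ at every iteration.
3. If $m\le(1-\eta)\,2H$ and $\sigma=0$, then for any deterministic positive weights $w_j$, the vector $x^\star$ is not the unique minimizer of $\sum_jw_j|u_j|$ subject to $\Phi u=y$.

*Proof.* Take $\epsilon$ small in terms of $\eta$. The choice $\tau=1/(2\min_j\ell_j)$ shows that $M\ge2a^2K_0\min_j\ell_j$. Hence $M/K_0\to\infty$.

*Part 1.* With probability tending to one, $|\Lambda|\le2K_0$. Then $W_{x^\star}(\tau)\le M\tau$ for $\tau\ge1$. Also $W_{x^\star}(\tau)=0$ for $\tau<\tau_0=a^2/(2\max_j\ell_j)$.

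Cover $[\tau_0,1]$ by a geometric grid of ratio $1+\epsilon$, which has $O(\ln\ln n)$ points. At a grid point, $W_{x^\star}(\tau)$ is a sum of independent $[0,1]$ variables with mean at most $M\tau$. It exceeds $(1+\epsilon)M\tau$ with probability at most $e^{-\epsilon^2M\tau_0/3}=o(1/n)$. By monotonicity, $M(x^\star)\le(1+\epsilon)^2M$ with probability tending to one. Theorem IV.1 now applies.

*Part 2.* A scheme may ignore rows and rescale, so we can assume $m=\lfloor(1-\eta)M\rfloor$. Choose $\tau_*$ with $W_*:=W(\tau_*)\ge(1-\epsilon)M\tau_*$, and put $L=a^2/(2\tau_*)$.

Every index contributing to $W_*$ has $\ell_j\ge L$. Hence $L=O(\ln n)$, and $W_*$ is of order $M/L$, which is $\Omega(M/\ln n)$. Since $W_*\le K_0$, we also have $L\ge a^2M/(4K_0)\to\infty$.

Set $\lambda=2e^{-\epsilon L}$ and $\underline s=(1+\epsilon)m\tau_*/(1-2\epsilon)$. Lemma II.4 and the choice of $\epsilon$ give
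$$\mathcal E_\lambda\Big(\frac{\underline s}{(1+\epsilon)m}\Big)\ge(1-2\epsilon)W_*,\qquad\underline s\le(1-\eta/2)W_* .$$
For small $c$, we have $\Delta\le\epsilon W_*$ and
$$\lambda N\le2K_0e^{-\epsilon L/2}=o(M/L)=o(W_*).$$
Also $\mathbb E\|x^\star\|^2\ge W_*$. So the constant sequence $\underline s$ satisfies the hypotheses of Theorem IV.2. Finally, $\underline s-\sigma^2=\Omega(M/\ln n)$.

*Part 3.* This is a version of the computations in [4]–[7], included to cover arbitrary weights. We use the following consequence of [4, Thm. 7.1]. Let $\mathcal C$ be a closed convex cone with polar $\mathcal C^\circ$, and let $\delta(\mathcal C)=\mathbb E\operatorname{dist}(g,\mathcal C^\circ)^2$ for a standard Gaussian vector $g$. If $m\le(1-\epsilon)\delta(\mathcal C)$, then $\ker\Phi$ meets $\mathcal C\setminus\{0\}$ with probability at least $1-4e^{-\epsilon^2\delta(\mathcal C)/16}$.

Let $\mathcal C$ be the descent cone of the weighted norm at $x^\star$. For each $v\in\mathcal C^\circ$ there is $\beta\ge0$ with $|v_j|=\beta w_j$ on $\Lambda$ and $|v_j|\le\beta w_j$ elsewhere.

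Order the indices by increasing $w_j/\sqrt{\ell_j}$. Let $J$ be the shortest initial segment with $\sum_{j\in J}p_j\ell_j\ge\epsilon H$, and put $t_j=(1-\epsilon)\sqrt{2\ell_j}$. For each $\beta$, either $\beta w_j\le t_j$ throughout $J$, or $\beta w_j>t_j$ throughout its complement. Therefore $\operatorname{dist}(g,\mathcal C^\circ)^2\ge\min\{Z_1,Z_2\}$, where
$$Z_1=\#\{j\in J\setminus\Lambda:|g_j|\ge t_j+1\},\qquad Z_2=\sum_{j\in\Lambda\setminus J}(t_j-|g_j|)_+^2 .$$

For large $n$, $\Pr(|g_j|\ge t_j+1)\ge p_j^{1-\epsilon}$, so $\mathbb EZ_1/H\to\infty$. Moreover $\mathbb EZ_2\ge(2-o(1))(1-\epsilon)^3H$. Both are sums of independent terms of size $O(\ln n)=o(H)$, so they concentrate by Chebyshev's inequality. It follows that $\delta(\mathcal C)\ge2(1-\epsilon)^4H$ with probability tending to one over $x^\star$. The cited bound finishes the proof. ∎

The scope of these statements is limited in three ways.

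- Part 2 concerns Definition II.1. It does not cover algorithms that read the whole matrix.
- Some noise is necessary in Part 2. When $\sigma=0$, the single equation $\langle\Phi^tr,x^\star\rangle=\langle r,y\rangle$ almost surely determines a $b$-bit signal by exhaustive search.
- The constant in $m\ge CK/\epsilon^5$ is large. We claim optimality of P-RHTP only asymptotically, when $M/K_0\to\infty$.

## V. Examples

We evaluate the thresholds analytically for signals whose nonzero entries are $\pm1$. Let $Q(t)=\sum_{j:\ell_j\ge t}p_j$. Then
$$M=2\sup_{t>0}tQ(t),\qquad2H=2\int_0^\infty Q(t)\,dt .$$
Weighted $\ell_1$ minimization pays for the whole area under $Q$, while P-RHTP pays only for the largest inscribed rectangle.

*Uniform prior.* Let $K_0=n^\alpha$ with $0<\alpha<1$. Then $M=2H=2K_0\ln(n/K_0)$. Below this number of measurements, no pursuit succeeds within $n^{c'}$ iterations, for some $c'>0$, whatever its regularizer. The constant $2$ is thus sharp for iterative schemes at every $\alpha$.

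*Zipf prior.* Let $p_j=1/(j/\sqrt n+\ln n)$, which places about equally many nonzeros in each dyadic range of indices beyond $\sqrt n\ln n$. Put $L=\frac12\ln n\sim\ln(n/K_0)$. Then $Q(t)=\sqrt n\,(L-t+o(L))$ uniformly on $[0,L]$, which gives the following thresholds.

| Method | Measurements, to first order |
|---|---|
| $\ell_1$ minimization | $2K_0\ln(n/K_0)$ |
| Best weighted $\ell_1$ minimization | $K_0\ln(n/K_0)$ |
| P-RHTP, optimal among iterative schemes | $\frac12K_0\ln(n/K_0)$ |

*An unbounded gain.* Take $q$ groups of indices and $B=\exp(4^q)$. Give group $i$ the value $\ell_j=2^{q+i}$ and the size $\lceil B2^{-i}\exp(2^{q+i})\rceil$. Then $H\sim qB2^q$, while $M\le(4+o(1))B2^q$. Hence $2H/M\ge(1/2-o(1))q$, which is of order $\ln\ln n$.

## Appendix: Proof of Lemmas

### A. Proof of Lemma II.1

Let $X$ be a standard Gaussian matrix of size $q_1\times q_2$. By [22], each of the bounds
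$$\max_{\|v\|=1}\|Xv\|\le\sqrt{q_1}+\sqrt{q_2}+u,\qquad\min_{\|v\|=1}\|Xv\|\ge\sqrt{q_1}-\sqrt{q_2}-u$$
fails with probability at most $e^{-u^2/2}$. Take $u^2=2\ell(F)+4K$.

For (i), apply both bounds to $\sqrt m\,\tilde\Phi_{\tilde\Lambda\cup F}$. For (ii), condition on $\tilde\Phi_{\tilde\Lambda}$, let $O$ be an orthonormal basis of its column span, and apply the first bound to $\sqrt m\,\Phi_F^tO$. In both cases $\sqrt{|F|}+\sqrt{K+1}+u\le\sqrt m\,d_F$. The total failure probability is at most
$$3e^{-2K}\sum_Fe^{-\ell(F)}\le3e^{-2K}\prod_j(1+p_j)\le3e^{-K}.\qquad∎$$

### B. Proof of Lemma II.2

The exponential supermartingale gives $\mathbb Ee^{\langle w,\Xi\rangle}\le e^{\|w\|^2/(2ms)}$ for every fixed $w$. Averaging over $w\sim\mathcal N(0,\beta msI)$, with $0<\beta<1$, gives
$$\mathbb Ee^{\beta ms\|\Xi\|^2/2}\le(1-\beta)^{-m/2}.$$
Take $\beta=\epsilon/(1+\epsilon)$ and apply Markov's inequality. The resulting bound is $e^{-m(\epsilon-\ln(1+\epsilon))/2}\le e^{-\epsilon^2m/8}$. ∎

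### C. Proof of Lemma II.3

Append one observation so that $m\sum_i\alpha_i^2=1/\tau$ exactly. Write the observations as $o_i=\alpha_ix^\star+g_i$, and put
$$Y=m\tau\sum_i\alpha_io_i=x^\star+m\tau\sum_i\alpha_ig_i .$$
Given $x^\star$, the last sum has conditionally Gaussian increments and deterministic total covariance. Its exponential martingale shows that $Y\sim\mathcal N(x^\star,\tau I)$.

Let $\mathcal F$ be everything the observer has seen. As a function of $x^\star=x$, the likelihood of $\mathcal F$ is proportional to
$$\exp\big(\langle Y,x\rangle/\tau-\|x\|^2/(2\tau)\big)$$
times the indicator of the values looked up. Given $\mathcal F$, the other entries are therefore independent, with variances $v_j=\operatorname{Var}(x_j^\star\mid Y_j)$.

Put $P=P_V^\perp$ and $Z=\sum_j\min\{v_j,\lambda\}$. We have $P_{jj}=0$ for the entries looked up, and $\sum_j(1-P_{jj})\le D$. Hence
$$E:=\mathbb E\big[\|Px^\star\|^2\mid\mathcal F\big]\ge\sum_jP_{jj}v_j\ge Z-\lambda D .$$
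The variable $Z$ is a sum of independent $[0,1]$ variables with mean $\mathcal E=\mathcal E_\lambda(\tau)$. By Chernoff's bound, except with probability $e^{-u^2/2}$,
$$Z\ge\mathcal E-u\sqrt{\mathcal E}\ge(1-\epsilon)\mathcal E-u^2/(4\epsilon).$$

Talagrand's inequality [23] states that a convex $1$-Lipschitz function of independent $[-1,1]$ variables deviates from its median by more than $u$ with probability at most $4e^{-u^2/16}$. Integrating this tail shows that its root mean square is within $8$ of its median. Apply this to $\|Px^\star\|$, given $\mathcal F$. Except with probability $4e^{-u^2/16}$,
$$\|Px^\star\|^2\ge(\sqrt E-9u)_+^2\ge(1-\epsilon)E-81u^2/\epsilon .$$
Combining the three bounds proves the lemma. ∎

### D. Proof of Lemma II.4

Fix $j$ with $\ell_j\ge L$, and drop the index. Let $Y=x+\sqrt\tau g$, and let $S$ be the event $Y^2\le2(1-\epsilon)\ell\tau$.

The likelihood ratio of any value of $x$ against zero is at most $e^{Y^2/(2\tau)}$. So on $S$,
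$$\Pr(x\ne0\mid Y)\le\frac p{1-p}\,e^{(1-\epsilon)\ell}\le2p^\epsilon\le\lambda\le\epsilon .$$
Thus $\operatorname{Var}(x\mid Y)\le\lambda$ on $S$. By the Cauchy–Schwarz inequality, also $\operatorname{Var}(x\mid Y)\ge(1-\epsilon)\mathbb E[x^2\mid Y]$ on $S$. The contribution of this index to $\mathcal E_\lambda(\tau)$ is therefore at least $(1-\epsilon)\mathbb E[x^2\mathbf 1_S]$.

If $x^2\le2(1-2\epsilon)\ell\tau$, then $S$ can fail only when $|g|>\epsilon\sqrt{\ell/2}$. This has probability at most $2e^{-\epsilon^2L/4}\le\epsilon$. Summing over $j$ proves the lemma. ∎
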